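# Bandits with Knapsacks: How Many Users Must Pay for Exploration?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If each round of Bandits with Knapsacks (BwK) serves one user, then OPT/T is that user's fair share. Sankararaman and Slivkins proved that, for linear budgets, at most $\tilde O(K/\epsilon^2)$ users fall short of it by $\epsilon$. This matches the optimal rate for unconstrained bandits. We show that scarce resources allow much better guarantees, because the cost of exploration can be moved from one user to another. First, we determine the minimax number of short-changed users, for large and small budgets. It is governed by the relative gain from doubling the budgets. When this gain is a constant, the number drops from about $\sqrt{KT}$ to about $K$ as $\epsilon$ crosses a threshold. Second, we characterize the guarantees that can hold for all $\epsilon$ at once. Both results are tight up to absolute constants when OPT is linear in $T$. Third, on non-degenerate instances we obtain $O(\log T)$ regret while every user after the first $O(\log T)$ is within $O(\sqrt{\log T/T})$ of the fair share.

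## 1 Introduction

We study how the cost of learning is divided among the users of a bandit algorithm with limited resources. In *Bandits with Knapsacks* (BwK) [3], an algorithm chooses among $K$ arms for $T$ rounds. Each choice yields a random reward and uses up random amounts of several resources, each with budget $B$. The benchmark OPT is the expected total reward of the best dynamic policy.

Sankararaman and Slivkins [14] introduced *simple regret* for BwK. They view each round as a user and $\mathrm{OPT}/T$ as this user's *fair share*. For $B=\Omega(T)$, they prove that the optimistic algorithm of [1] leaves at most $\tilde O(K/\epsilon^2)$ users $\epsilon$ below the fair share. The bound cannot be improved over all instances, since these include unconstrained bandits.

We ask whether it is the right bound *when the budgets matter*. Without constraints, no arm exceeds the benchmark, so a user who explores must bear the loss. With a binding budget, some arms do exceed the benchmark and are merely too expensive to give to everyone. The algorithm can use them to compensate the users who explore, and recover the cost elsewhere.

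We measure this opportunity by the *headroom* $\gamma\in[0,1]$: the relative increase in the value of the linear relaxation when the budgets are doubled. Let $N_\epsilon$ be the number of users who get less than a $1-\epsilon$ fraction of the fair share. We obtain three results.

**1.** We find the minimax value of $N_\epsilon$ in terms of $K,B,T,\mathrm{OPT}$ and $\gamma$. For example, suppose $B$ and OPT are $\Theta(T)$ and $\gamma\gg(K/T)^{1/3}$. Omitting logarithms, the answer is:

| range of $\epsilon$ | optimal $N_\epsilon$ | bound in [14] |
|---|---|---|
| $\epsilon\ge\gamma$ | $K/\epsilon^2$ | $K/\epsilon^2$ |
| $\sqrt{K/(\gamma T)}\ll\epsilon\le\gamma$ | $K/\gamma^2$ | $K/\epsilon^2$ |
| $\sqrt{K/T}\le\epsilon\ll\sqrt{K/(\gamma T)}$ | $K/(\gamma\epsilon)$ | $K/\epsilon^2$ |
| $0\le\epsilon\le\sqrt{K/T}$ | $\sqrt{KT}/\gamma$ | $T$ |

Between the two middle rows, a constant-factor change in $\epsilon$ moves the answer from $K/\gamma^2$ to $\sqrt{KT/\gamma}$.

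**2.** We characterize the functions $\epsilon\mapsto N_\epsilon$ that one algorithm can guarantee. Apart from an unavoidable warm-up, the cost of exploration can be converted into a bill, and the designer can choose which users pay it.

**3.** On non-degenerate instances, we combine logarithmic regret with an optimal per-user guarantee for all but logarithmically many users.

**Related work.** The closest result is the simple-regret theorem of [14], from which we also take the use of confidence sums over subsets of rounds. Our main algorithm builds on the optimistic LP of Agrawal and Devanur [1], with confidence intervals that shrink with the mean, as in [1, 3]. Feng, Ma and Zhu [5] study per-round deficits in BwK with linear budgets. They bound the sum of deficits relative to the optimum, and obtain constant deficit relative to a *given* threshold strictly below the optimum. Our target is the unknown optimum itself. Bounding the number of bad rounds for all $\epsilon$ at once is the Uniform-PAC criterion [4].

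Using slack to make exploration safe is familiar from conservative bandits [16] and bandits with per-round constraints [7, 12, 13]. In particular, Pacchiano et al. [13] obtain regret $\tilde O(\sqrt{KT})$ divided by the slack of a known safe arm. Here no safe arm is known, and the slack must be bought from a shared budget.

Logarithmic regret for non-degenerate BwK is known [6, 8, 9], without per-round guarantees like ours. Our third result combines a basis-identification phase, as in [9], with a two-level spending rule. That rule adapts the "guardrails" of Sinclair et al. [15], who study fair division with known distributions. Our lower bounds use standard changes of measure [2, 11], together with a new accounting of the budget.

**Map of the paper.** Section 3 states the two characterizations and proves the upper bounds. Section 4 proves the lower bounds. Section 5 treats logarithmic regret, and Section 6 extends the upper bounds to structured problems.

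## 2 Preliminaries

There are $K$ arms, plus a *null arm* with no reward and no consumption. There are $d\ge2$ resources, including time. The index $j$ ranges over the resources other than time, each of which has budget $B$, where $2\le B\le T$.

In round $t$ the algorithm chooses a distribution $Z_t$ over arms and samples $a_t\sim Z_t$. It observes a reward $r_t\in[0,1]$ and consumptions $c_{j,t}\in[0,1]$, drawn independently of the past from a joint distribution that depends only on $a_t$. The means are $r(a)$ and $c_j(a)$. Functions of arms are extended linearly to distributions. The algorithm stops after round $T$, or after the first round in which some budget is exceeded. In any remaining rounds we set $Z_t=\mathtt{null}$. The total reward is REW.

**Simple regret.** The *shortfall* in round $t$ is the simple regret as a fraction of the fair share:
$$s_t=1-\frac{r(Z_t)}{\mathrm{OPT}/T},\qquad N_\epsilon=\#\{t\le T: s_t>\epsilon\}.$$
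Users who arrive after the algorithm stops have $s_t=1$. With $s_t^+=\max(s_t,0)$,
$$\sum_t s_t^+=\int_0^1N_u\,du\le \epsilon T+N_\epsilon. \tag{1}$$

**Linear relaxation and headroom.** Let
$$\phi(b)=\max\{r(X): X\text{ is a distribution over arms},\ c_j(X)\le b\ \ \forall j\}.$$
This function is nonnegative, nondecreasing and concave, so $\phi(xb)\le x\phi(b)$ for $x\ge1$. Put $\rho=(B+1)/T$ and $v^*=\phi(\rho)$. No policy consumes more than $B+1$ of a resource, so the average of $\mathbb E[Z_t]$ over $t$ is feasible for $\phi(\rho)$. Hence $\mathrm{OPT}/T\le v^*$.

The *headroom* of an instance is $\phi(2\rho)/\phi(\rho)-1\in[0,1]$. By concavity, it is zero only if $v^*=\max_a r(a)$, that is, only if the budgets do not affect the LP value. As an example, in dynamic procurement with uniformly distributed costs we have $\phi(b)=\sqrt b$, up to discretization of prices. The headroom is then $\sqrt2-1$ for all $\rho\le1/2$.

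For $v\in(0,1]$ and $\gamma\in[0,1]$, let $\mathcal C(v,\gamma)$ be the class of instances with the given $K,d,B,T$, with $v^*\ge v$, and with headroom at least $\gamma$.

**Rates.** Fix a failure probability $\delta\le1/(KdT)$, and define
$$L=\ln\frac1\delta,\qquad \kappa=\frac{KL}{vT},\qquad \eta=\sqrt{\frac{KL}{B}}.$$
In this notation, the worst-case regret of BwK is about $(\sqrt\kappa+\eta)\,\mathrm{OPT}$ [3]. Writing $g=\epsilon+\sqrt\kappa$, let
$$\mathrm{ban}(\epsilon)=\frac{\kappa}{g^2},\qquad \mathrm{bill}(\epsilon)=\frac{\kappa}{g(g+\gamma)},\qquad \mathrm{warm}(\epsilon)=\frac{\kappa}{(g+\gamma)^2}.$$
The first is the fraction of users who fall short in unconstrained bandits. The second will be the fraction of the budget needed to compensate them, and the third the fraction of users who cannot be compensated. We have $1\ge\mathrm{ban}\ge\mathrm{bill}\ge\mathrm{warm}$. Each rate decreases in $\epsilon$, and grows at most fourfold when $\epsilon$ is halved.

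**Confidence bounds.** Let $n_t(a)$ be the number of pulls of $a$ before round $t$, and let
$$\xi_t(a)=\min\Big\{1,\sqrt{10L/(n_t(a)+1)}\Big\}.$$
For a mean $\mu\in\{r(a),c_j(a)\}$ with current sample average $\hat\mu$ (initially $0$), obtain $\mu^\pm$ by clipping $\sqrt{\hat\mu}\pm\xi_t(a)$ to $[0,1]$ and squaring. For the null arm, $\xi_t$ and all bounds are $0$.

The *clean event* is that $|\sqrt{\hat\mu}-\sqrt\mu|\le\xi_t(a)$ throughout. By the Chernoff–Hoeffding bound and the inequality $\mathrm{kl}(p,q)\ge(\sqrt p-\sqrt q)^2$, each one-sided deviation has probability at most $\delta^5$ for each sample size. Under the clean event, all confidence bounds are valid and
$$r_t^+(a)-r_t^-(a)\le4\xi_t(a)\sqrt{r_t^+(a)},\qquad c_j(a)-c^-_{j,t}(a)\le4\xi_t(a)\sqrt{c_j(a)}. \tag{2}$$

We also use the martingale Chernoff bounds. Let $W_t\in[0,1]$ be adapted, with conditional means $\bar W_t$, and let $y\in(0,1]$ and $x>0$. With probability at least $1-e^{-x}$ each, the following hold for all $n$:
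$$\sum_{t\le n}W_t\le(1+y)\sum_{t\le n}\bar W_t+\frac xy,\qquad\quad \sum_{t\le n}\bar W_t\le2\sum_{t\le n}W_t+2x. \tag{3}$$
In upper bounds we take $x=5L$. Each analysis uses at most $6(KdT)^2$ events of failure probability $\delta^5$. All of them hold together with probability at least $1-\delta/2$, and we condition on this.

## 3 Optimal simple regret

Our upper bounds hold for all parameters. The lower bounds hold for *regular* parameters: $K\ge4$, $B\le T/8$, $v\le1/4$ and $\kappa,\eta,\gamma\le\epsilon_0$, where $\epsilon_0>0$ is a small absolute constant. In the next two theorems, $C=O(\log(e/v))$ and $C'>0$ is an absolute constant. Define
$$F_C(\epsilon)=C\,\mathrm{warm}(\epsilon)+\big(C\,\mathrm{bill}(\epsilon)+C\eta-\epsilon\big)_+ .$$

**Theorem 3.1 (one threshold).** *Fix $\epsilon\in[0,1]$.*

*(a) Some algorithm has $N_\epsilon\le T\,F_C(\epsilon)$, with probability at least $1-\delta$, on every instance in $\mathcal C(v,\gamma)$. It does not need to know $v$. If $v\le\rho$, it does not need to know $\gamma$ either.*

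*(b) If the parameters are regular and $\epsilon\le\epsilon_0$, then every algorithm has $N_\epsilon\ge\frac12T\,F_{C'}(\epsilon)$, with probability more than $\delta$, on some instance in $\mathcal C(v,\gamma)$.*

Since $v$ is only a lower bound on $v^*$, one may replace it by $\min(v,\rho)$. So not knowing $\gamma$ changes only the constants whenever $v=O(\rho)$, and in particular whenever $B=\Omega(T)$.

A *profile* is a nonincreasing function $f:[0,1]\to[0,1]$, and its *area* is $A=\int_0^1f$. It is *achievable* if some algorithm ensures, on every instance in $\mathcal C(v,\gamma)$ and with probability at least $1-\delta$, that $N_\epsilon\le Tf(\epsilon)$ for all $\epsilon$. Consider the condition
$$A\ge C\eta\qquad\text{and}\qquad f(\epsilon)\ge\begin{cases}\min\{1,C\,\mathrm{warm}(\epsilon)\}&\text{if }A\ge C\,\mathrm{bill}(\epsilon),\\ \min\{1,C\,\mathrm{ban}(\epsilon)\}&\text{otherwise.}\end{cases} \tag{4}$$

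**Theorem 3.2 (all thresholds).**

*(a) A profile that satisfies (4) for all $\epsilon\in[0,1]$ is achievable.*

*(b) For regular parameters, every achievable profile satisfies (4), with $C'$ in place of $C$, for all $\epsilon\le\epsilon_0$.*

Thus the bandit rate can be beaten at level $\epsilon$ precisely when the total permitted shortfall covers the bill for that level.

### 3.1 The algorithm

Algorithm TopUp takes a *tolerance* $\alpha\in[0,\frac12]$, *taxes* $\tau_1,\dots,\tau_T\in[0,\frac12]$ with average $\bar\tau$, and a lower bound $\gamma_0\ge0$ on the headroom. In round $t$ it does the following.

1. Let $X_t$ maximize $r_t^+(X)$ over distributions with $c^-_{j,t}(X)\le\rho$ for all $j$. Define $Y_t$ in the same way with $2\rho$.
2. Let $U_t=\min\{r_t^+(X_t),\ r_t^+(Y_t)/(1+\gamma_0)\}$.
3. Let $p_t$ be the smallest $p\in[0,\frac12]$ such that $r_t^-\big((1-p)X_t+pY_t\big)\ge(1-\alpha)U_t$. If there is none, let $p_t=\frac12$.
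4. Let $M_t=(1-p_t)X_t+p_tY_t$, and play $Z_t=(1-\tau_t)M_t+\tau_t\cdot\mathtt{null}$.

Here $U_t$ is an upper confidence bound on the fair share. Step 3 overspends just enough to certify that the user reaches it, up to the tolerance.

**Proposition 3.3.** *Fix an instance in $\mathcal C(v,\gamma)$. Suppose that either $\gamma_0=\gamma$, or $\gamma_0=0$ and $v\le\rho$. For some $C_1=O(\log(e/v))$, the following hold with probability at least $1-\delta$.*

*(i) For every $u\in[0,1]$, at most $C_1T\,\mathrm{ban}(u)$ of the rounds played have $r(M_t)<(1-u)v^*$. If $u\ge\alpha$, at most $C_1T\,\mathrm{warm}(u)$ do.*

*(ii) At most $T\big(C_1\mathrm{bill}(\alpha)+C_1\eta-2\bar\tau\big)_+$ rounds remain when the algorithm stops.*

For example, take $\alpha=0$ and the flat tax $\tau=C_1(\sqrt\kappa/\gamma+\eta)$, assuming $\tau\le\frac12$. Then all but $C_1KL/(v\gamma^2)$ users get a $1-\tau$ fraction of the fair share, and the regret is $O(\tau\,\mathrm{OPT})$. For constant $\gamma$ this matches the worst-case regret rate of [3], up to logarithms.

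To prove the proposition, we let the algorithm run for all $T$ rounds regardless of the budgets. This run agrees with the real one until the latter stops.

### 3.2 Relative confidence sums

Small budgets require us to compare confidence widths with the quantities they estimate. Call round $t$ *$w$-wide* if there are $Q\in\{X_t,M_t\}$ and a function $\psi$ from arms to $[0,1]$ such that
$$\psi(Q)\ge v\qquad\text{and}\qquad\sum_aQ(a)\cdot4\xi_t(a)\sqrt{\psi(a)}\ \ge\ w\,\psi(Q).$$

**Lemma 3.4.** *For some $C_2=O(\log(e/v))$ and all $w\in[0,1]$, at most $C_2\,\kappa T/(\sqrt\kappa+w)^2$ rounds are $w$-wide.*

*Proof.* The claim is trivial for $w\le\sqrt\kappa$. By monotonicity, it suffices to prove the bound $O(\log(e/v))\,\kappa T/w^2$ for the powers of two in $[\sqrt\kappa/2,1]$. There are at most $2T$ of these. Fix one.

Write $\zeta=4\xi_t(a)$, and let
$$\chi_t(a)=\min\{\zeta,\ \zeta^2/w\}\cdot\mathbf 1\{\zeta^2>w^2v/4\}\ \in[0,4].$$
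For $x\in[0,1]$ we have both $\zeta\sqrt x\le\zeta$ and $\zeta\sqrt x\le wx/4+\zeta^2/w$. Hence
$$\zeta\sqrt x\le\tfrac w4(x+v)+\chi_t(a).$$
Apply this with $x=\psi(a)$ and average over $Q$. A $w$-wide round then has $\chi_t(Q)\ge w\psi(Q)/2\ge wv/2$. Since $Z_t\ge Q/4$ coordinatewise, it has $\chi_t(Z_t)\ge wv/8$.

Let $\Lambda=160L/w^2$. At the $k$-th pull of arm $a$, we have $\chi_t(a)\le w\min\{\sqrt{\Lambda/k},\Lambda/k\}$, and $\chi_t(a)=0$ unless $k<4\Lambda/v$. Summing over $k$ and over arms,
$$\sum_t\chi_t(a_t)\le Kw\Lambda\,\big(3+\ln(4/v)\big).$$
By (3), $\sum_t\chi_t(Z_t)=O(KL\log(e/v)/w)$. Dividing by $wv/8$ gives the bound. ∎

### 3.3 Connecting shortfall and width

Under the clean event, $r_t^+(X_t)\ge v^*$ and $r_t^+(Y_t)\ge(1+\gamma)v^*$. In particular, $U_t\ge v^*$.

**Lemma 3.5.** *If $r_t^-(M_t)\le(1-u)U_t$ for some $u\in[0,1]$, then round $t$ is $\frac1{10}(u+p_t\gamma)$-wide.*

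*Proof.* Let $\gamma_t=\min\{\gamma,\ r_t^+(Y_t)/U_t-1\}\ge0$. Then $r_t^+(M_t)\ge(1+p_t\gamma_t)U_t$, so
$$1-\frac{r_t^-(M_t)}{r_t^+(M_t)}\ \ge\ \frac{u+p_t\gamma_t}{1+p_t\gamma_t}\ \ge\ \tfrac23(u+p_t\gamma_t).$$
By (2), with $Q=M_t$ and $\psi=r_t^+$, the round is $\frac23(u+p_t\gamma_t)$-wide. This suffices if $\gamma_t\ge\gamma/2$, which always holds when $\gamma_0=\gamma$.

It remains to consider $\gamma_0=0$, $v\le\rho$ and $\gamma_t<\gamma/2$. Then $U_t=r_t^+(X_t)$, so
$$r_t^+(X_t)>\frac{1+\gamma}{1+\gamma/2}\,v^*\ge(1+\gamma/3)\,v^*.$$
We claim that the round is $\gamma/10$-wide, with $Q=X_t$. If $r_t^-(X_t)\le(1-\gamma/10)\,r_t^+(X_t)$, take $\psi=r_t^+$. Otherwise,
$$r(X_t)>(1-\gamma/10)(1+\gamma/3)v^*\ge(1+\gamma/5)v^*\ge\phi\big((1+\gamma/5)\rho\big).$$
So $c_j(X_t)>(1+\gamma/5)\rho\ge v$ for some $j$. Since $c^-_{j,t}(X_t)\le\rho$, we get $c_j(X_t)-c^-_{j,t}(X_t)\ge\frac\gamma6c_j(X_t)$, and we take $\psi=c_j$. This proves the claim.

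Finally, $\max\{2u/3,\gamma/10\}\ge(u+p_t\gamma)/10$, because $p_t\le\frac12$. ∎

*Proof of Proposition 3.3(i).* If $r(M_t)<(1-u)v^*$, then $r_t^-(M_t)<(1-u)U_t$, so the round is $u/10$-wide. If also $u\ge\alpha$, then no $p$ passed the test in Step 3. In that case $p_t=\frac12$, and the round is $(u+\gamma)/20$-wide. Apply Lemma 3.4. ∎

### 3.4 The bill: proof of Proposition 3.3(ii)

Assume $\eta\le1$, as the claim is trivial otherwise.

We first bound the average $\bar p$ of the $p_t$. If $p_t>0$, then either the test in Step 3 holds with equality or it fails. In both cases $r_t^-(M_t)\le(1-\alpha)U_t$. By Lemmas 3.4 and 3.5,
$$\bar p=\frac1T\int_0^{1/2}\#\{t:p_t>p\}\,dp\ \le\int_0^{1/2}\frac{100\,C_2\,\kappa\,dp}{(\sqrt\kappa+\alpha+p\gamma)^2}\ \le100\,C_2\,\mathrm{bill}(\alpha). \tag{5}$$

Next we compare planned and actual consumption. Fix a resource $j$ and a round $n$, and let
$$P_n=\rho\sum_{t\le n}(1-\tau_t+p_t),\qquad D^-=\sum_{t\le n}c^-_{j,t}(a_t),\qquad D=\sum_{t\le n}c_j(a_t).$$
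Then $\sum_{t\le n}c^-_{j,t}(Z_t)\le P_n\le3B$. Since $L/\eta\le\eta B$, inequality (3) with $y=\eta$ gives $D^-\le P_n+8\eta B$. By (2) and Cauchy–Schwarz,
$$D-D^-\le8\sqrt{10L}\sum_a\sqrt{c_j(a)\,n_{n+1}(a)}\le8\sqrt{10KL\,D}=8\eta\sqrt{10BD}.$$
It follows that $D=O(B)$, and then that $D\le P_n+O(\eta B)$. Applying (3) once more, the realized consumption through round $n$ is at most $P_n+O(\eta B)$.

Suppose the algorithm stops after round $n<T$. Each term $1-\tau_t+p_t$ is at least $\frac12$, so
$$B<P_n+O(\eta B)\le(B+1)\Big(1-\bar\tau+\bar p-\frac{T-n}{2T}\Big)+O(\eta B).$$
As $1/(B+1)\le\eta$, we get $(T-n)/T\le2\bar p+O(\eta)-2\bar\tau$. Now use (5). ∎

### 3.5 Finishing the proofs of the upper bounds

If round $t$ is played, $\tau_t\le\epsilon/2$ and $r(M_t)\ge(1-\epsilon/2)v^*$, then $r(Z_t)\ge(1-\epsilon)v^*$, and so $s_t\le\epsilon$. Theorem 3.1(a) therefore follows from Proposition 3.3 with $\alpha=u=\epsilon/2$ and all $\tau_t=\epsilon/2$.

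*Proof of Theorem 3.2(a).* Take $C=20C_1$, where $C_1\ge1$. Assume $A<1$, since otherwise the guarantee is vacuous. Then $A\ge C\,\mathrm{bill}(1)$: if not, (4) would give $A\ge f(1)\ge C\,\mathrm{ban}(1)\ge C\,\mathrm{bill}(1)$. Let $\epsilon^*$ be the smallest $\epsilon\ge0$ with $A\ge C\,\mathrm{bill}(\epsilon)$. Run TopUp with $\gamma_0=\gamma$ and
$$\alpha=\epsilon^*/2,\qquad\tau_t=\tfrac12\,\mathrm{Leb}\{u\in[0,1]:f(u)\ge2t/T\}.$$

We have $\sum_t\tau_t=\frac12\int_0^1\lfloor Tf/2\rfloor\ge TA/4-\frac12$. Since $A\ge C\eta\ge4/T$, this gives $2\bar\tau\ge A/4$. On the other hand, $C_1\mathrm{bill}(\alpha)+C_1\eta\le5C_1A/C=A/4$. So the algorithm plays all $T$ rounds.

Fix $\epsilon$ with $f(\epsilon)<1$. If $\tau_t>\epsilon/2$, then $f(\epsilon)\ge2t/T$, and this happens in at most $Tf(\epsilon)/2$ rounds. The number of rounds with $r(M_t)<(1-\epsilon/2)v^*$ is at most $4C_1T\,\mathrm{warm}(\epsilon)$ if $\epsilon\ge\epsilon^*$, and at most $4C_1T\,\mathrm{ban}(\epsilon)$ otherwise. By (4), it is at most $Tf(\epsilon)/2$ in both cases. Hence $N_\epsilon\le Tf(\epsilon)$. ∎

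## 4 Lower bounds

We prove one lower bound for each of the three terms in $F_C$. The instances use a single resource besides time.

**Proposition 4.1.** *Let the parameters be regular, let $\epsilon\le\epsilon_0$, and fix any algorithm. Each of the following events has probability more than $\delta$ on some instance in $\mathcal C(v,\gamma)$:*

*(i) $N_\epsilon=\Omega(T\,\mathrm{warm}(\epsilon))$;*

*(ii) $N_\epsilon=\Omega(T\,\mathrm{ban}(\epsilon))$ or $\sum_ts_t^+=\Omega(T\,\mathrm{bill}(\epsilon))$;*

*(iii) $\sum_ts_t^+=\Omega(T\eta)$.*

*Part (iii) also holds for $1\le K\le3$.*

This implies both lower bounds of Section 3. By (1) and $\mathrm{ban}\ge\mathrm{bill}$, the three events force $N_\epsilon/T$ to be at least $2C'\mathrm{warm}(\epsilon)$, $\ 2C'\mathrm{bill}(\epsilon)-\epsilon$ and $2C'\eta-\epsilon$, respectively, for a small constant $C'$. The largest of these is at least $\frac12F_{C'}(\epsilon)$, which is Theorem 3.1(b).

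For Theorem 3.2(b), each of the three events intersects the event that the profile is met. On the latter, $N_\epsilon\le Tf(\epsilon)$ and $\sum_ts_t^+\le TA$. This gives (4) with $C'$.

Regularity implies $T\ge B\ge\epsilon_0^{-2}$. So, by taking $\epsilon_0$ small, we may assume that $B$ and $L$ exceed any given constant and that $g$ and $\gamma$ are below any given positive constant.

### 4.1 Hiding an arm

**Lemma 4.2.** *Let $S_1,\dots,S_k$ be disjoint sets of arms. Suppose instance $\mathcal I_i$ differs from $\mathcal I_0$ only on $S_i$, and on each arm the KL divergence of the $\mathcal I_0$-outcome from the $\mathcal I_i$-outcome is at most $D$. Let $n\le T$ satisfy $nD\le kL/12$. Then for some $i$:*

*(a) any event in the first $n$ rounds that has probability at least $1/3$ under $\mathcal I_0$ has probability more than $3\delta$ under $\mathcal I_i$;*

*(b) if $k\ge2$, then under $\mathcal I_i$, with probability more than $3\delta$, at least $n/7$ rounds have $Z_t(S_i)\le7/8$.*

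*Proof.* Choose $i$ with $\mathbb E_0\sum_{t\le n}Z_t(S_i)\le n/k$. By the chain rule [10, Lemma 15.1], the laws of the first $n$ rounds have divergence at most $nD/k\le L/12$. By data processing, any event $E$ in these rounds satisfies
$$\Pr\nolimits_0[E]\,\ln(1/\Pr\nolimits_i[E])\le L/12+\ln2.$$
If $\Pr_0[E]\ge1/3$, then $\Pr_i[E]\ge\delta^{1/4}/8>3\delta$, which is (a).

For (b), Markov's inequality gives $\Pr_0[\sum_{t\le n}Z_t(S_i)\le3n/4]\ge1/3$. On this event, at most $6n/7$ of the first $n$ rounds have $Z_t(S_i)>7/8$. Apply (a). ∎

### 4.2 Unknown rewards: proof of parts (i) and (ii)

Let $k=\lfloor K/2\rfloor\ge\max(2,K/3)$. There are $k$ *cheap* arms, which consume exactly $B/T$. The remaining arms are *costly* and consume exactly $2B/T$. All rewards are Bernoulli with mean $v$, with two exceptions. In instance $\mathcal I(a,a')$, the cheap arm $a$ is raised to mean $(1+\Delta)v$ and the costly arm $a'$ is raised to mean $(1+h)v$. Here $h=\Delta+4\gamma$, and $\Delta$ is chosen below so that $h\le\frac14$.

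In this instance $\phi(\rho)=(1+\Delta+4\gamma/B)v$ and $\phi(2\rho)=(1+h)v$, so it belongs to $\mathcal C(v,\gamma)$. Always playing $a$ shows that $\mathrm{OPT}/T\ge(1+\Delta)v$. Therefore $r(Z_t)\ge(1+\Delta-2s_t^+)v$. Write $y_t=Z_t(a')$ and $z_t=Z_t(\mathtt{null})$. Since $r(Z_t)=(1+\Delta Z_t(a)+hy_t-z_t)v$, we obtain
$$z_t-hy_t\le2s_t^+-\Delta\,(1-Z_t(a)). \tag{6}$$
We will use $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. It gives $\mathrm{kl}(v,(1+x)v)\le2vx^2$ for $0\le x\le\frac14$.

**Part (i).** Take $\Delta=64(g+\gamma)$. Let $\mathcal I_0$ have no raised arm, and let $S_1,\dots,S_k$ be disjoint pairs, each with one cheap and one costly arm. Apply Lemma 4.2(b) with $D=2vh^2$ and $n=\lfloor\kappa T/(72h^2)\rfloor$. It yields a pair $\{a,a'\}$ such that, with probability more than $3\delta$, at least $n/7$ rounds have $Z_t(a)+y_t\le7/8$. In each such round, (6) gives
$$2s_t^+\ge\Delta/8-4\gamma>2\epsilon.$$
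So $N_\epsilon\ge n/7=\Omega(T\,\mathrm{warm}(\epsilon))$. Rounding $n$ down is harmless, since $\kappa T\ge1$ and $h$ is small.

**Part (ii).** Take $\Delta=32g$. Fix a costly arm $a'$, and let it be the only raised arm in $\mathcal I_0$. Let the sets $S_i$ be the single cheap arms. Apply Lemma 4.2(b) with $D=2v\Delta^2$ and
$$n=\lfloor\kappa T/(72\Delta^2)\rfloor=\Theta(T\,\mathrm{ban}(\epsilon)).$$
It yields an arm $a$ such that under $\mathcal I(a,a')$, with probability more than $3\delta$, at least $n/7$ rounds have $Z_t(a)\le7/8$.

Total consumption is at most $B+2B/T$. So the number of pulls of $a'$ exceeds the number of null rounds by at most $2$, counting rounds after the stop as null. Let $\sigma_t=4z_t-y_t$. Both bounds in (3), with $y=1$ and $x=L$, show that with probability at least $1-2\delta$,
$$\sum_t\sigma_t\ge-8L.$$
The two events hold together with probability more than $\delta$. Suppose they do, and that $N_\epsilon<n/14$.

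Since $4h\le1$, we have $\sigma_t\le4(z_t-hy_t)$ and $h\sigma_t\le z_t-hy_t$. By (6), the first inequality gives $\sigma_t\le8s_t^+$ in every round. Moreover, at least $n/14$ rounds have both $Z_t(a)\le7/8$ and $s_t\le\epsilon$. In those rounds the second inequality gives $h\sigma_t\le2\epsilon-4g\le-2g$. Summing over all rounds,
$$-8L\le8\sum_ts_t^+-\frac{ng}{7h}.$$
Here $ng/h=\Theta(T\,\mathrm{bill}(\epsilon))$. Also, $T\,\mathrm{bill}(\epsilon)=KL/(vg(g+\gamma))$ exceeds $L$ by as large a constant factor as we wish. Hence $\sum_ts_t^+=\Omega(T\,\mathrm{bill}(\epsilon))$. ∎

### 4.3 Unknown consumption: proof of part (iii)

Let $\Delta=\eta/9$. Every non-null arm has deterministic reward $2v$. In $\mathcal I_0$, each has Bernoulli consumption with mean $\pi=2\rho(1+\Delta)$. In $\mathcal I_a$, the mean for arm $a$ is lowered to $2\rho$. Then $\mathcal I_a$ has $v^*=v$ and headroom $1$.

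We first bound OPT in $\mathcal I_a$. Let $V$ be the consumption of $T$ pulls of $a$. Its mean is $2(B+1)$, and its variance is at most that. Thus
$$\mathbb E(B-V)_+\le\frac{\mathbb E\,(2(B+1)-V)^2}{4(B+1)}\le\frac12.$$
So playing $a$ until the stop consumes at least $B-\frac12$ in expectation. By Wald's identity,
$$\mathrm{OPT}\ge v(B-\tfrac12)/\rho\ge vT(1-2/B).$$

Now run the algorithm on $\mathcal I_0$, and let $m=\sum_t(1-Z_t(\mathtt{null}))$. Realized consumption is at most $B+1$. It differs from $\pi m$ by a martingale whose variance is at most $\mathbb E[\pi m]\le B+1$. By Chebyshev's inequality, with probability at least $3/4$,
$$\sum_tr(Z_t)=2vm\le vT\,\frac{1+2/\sqrt B}{1+\Delta}.$$

Apply Lemma 4.2(a) with $k=K$, $n=T$ and $D=4\rho\Delta^2$. This is allowed because $TD\le6B\Delta^2\le KL/12$. So the same event has probability more than $3\delta$ under some $\mathcal I_a$. On that event,
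$$\frac1T\sum_ts_t\ \ge\ 1-\frac{1+2/\sqrt B}{(1+\Delta)(1-2/B)}\ \ge\ \frac\Delta2,$$
because $\Delta$ is small and $\Delta\sqrt B=\sqrt{KL}/9$ is large. ∎

## 5 Fair shares with logarithmic regret

TopUp collects its taxes whether or not they turn out to be needed. On non-degenerate instances, the unused part can be returned to later users, which makes the regret logarithmic.

A *basis* is a set $I$ of arms, possibly including null, and a set $J$ of resources, with $|I|=|J|+1$. Given data $(r',c',b)$, where $b$ is a vector, its *basic solution* is the vector $X$ supported on $I$ with $\sum_aX(a)=1$ and $c'_j(X)=b_j$ for $j\in J$.

The basis is *$\theta$-stable at $(r,c)$* if the following holds for all data within $\theta$ of $(r,c,\rho\mathbf 1)$ in every entry, with the null arm unchanged: the basic solution is unique, and it maximizes $r'(X)$ over the distributions with $c'_j(X)\le b_j$ for all $j$. If the LP has a unique, non-degenerate optimum, then its basic variables are positive and its nonbasic reduced costs are nonzero. By continuity, some basis is then $\theta$-stable with $\theta>0$.

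**Theorem 5.1.** *There is an algorithm, not given $\theta$, with the following guarantee. Suppose some basis is $\theta$-stable at the true means, where $0<\theta\le1$, and $T$ is at least a large constant times $KL/\theta^4$. Then*
$$\mathrm{OPT}-\mathbb E[\mathrm{REW}]=O\big(KL/(\rho\theta^2)\big).$$
*Moreover, with probability at least $1-\delta$, every round after the first $O(KL/\theta^2)$ has $s_t\le O(\rho^{-1}\sqrt{KL/T})$.*

The rate $\sqrt{L/T}$ is optimal. Indeed, for $K=1$ and fixed $v$ and $B/T$, the instance $\mathcal I_a$ of Section 4.3 has an $\Omega(1)$-stable basis, and on it $\sum_ts_t^+=\Omega(\sqrt{LT})$ with probability more than $\delta$.

Like the regret bounds of [6, 9], the theorem allows $d>2$, a setting for which [14] states $\Omega(\sqrt T)$ lower bounds. That argument sums per-round LP-gaps. Their sum need not be a lower bound on regret when an algorithm overspends in some rounds and underspends in others, as ours does.

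### 5.1 The algorithm

**Phase 1.** Pull the non-null arms in turn. After each sweep, let $\vartheta$ be twice their common radius $\xi$. End the phase when some basis $(I,J)$ is $3\vartheta$-stable at the empirical means. Keep this basis and this $\vartheta$, and let $t_0$ be the number of rounds used.

**Phase 2.** Let
$$G(n)=32\sqrt{KLn},\qquad\nu=\frac{t_0+1+G(T)}{T-t_0}.$$
In round $t$, with $n=T-t+1$ rounds left, call resource $j$ *ahead* if $j\in J$ and its remaining budget is at least $n(\rho-\nu)+G(n)+1$. Set $b_{j,t}=\rho+\vartheta$ if $j$ is ahead, and $b_{j,t}=\rho-\nu$ otherwise. Play the basic solution for consumptions $c_t^-$ and right-hand side $b_t$. If it is not a well-defined distribution, play null.

### 5.2 Proof of Theorem 5.1

**The basis is correct.** Under the clean event, the empirical means in Phase 1 are within $\vartheta$ of the true ones. The phase therefore ends by the time $4\vartheta\le\theta$. So $\vartheta\ge\theta/6$ and $t_0=O(KL/\theta^2)$, and $(I,J)$ is $2\vartheta$-stable at the true means.

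Stability forces $\theta\le\rho$. The assumption on $T$ then gives $\nu=O(\sqrt{KL/T})$ and $\nu\le\min(\vartheta,\rho)$. By (2), $c_t^-$ stays within $2\vartheta$ of $c$ in Phase 2. Thus $Z_t$ is a distribution on $I$ with $c^-_{j,t}(Z_t)\le b_{j,t}$ for all $j$, and with equality for $j\in J$.

**The budgets last.** As before, let the run continue regardless of the budgets. For every interval $S$ of rounds,
$$\Big|\sum_{t\in S}\big(c_{j,t}-c^-_{j,t}(Z_t)\big)\Big|\le G(|S|). \tag{7}$$
Indeed, the terms $c_j(a_t)-c^-_{j,t}(a_t)$ lie in $[0,4\xi_t(a_t)]$, so they sum to at most $8\sqrt{10KL|S|}$. What remains is a sum of martingale differences bounded by $2$. By Azuma's inequality, it is at most $2\sqrt{10L|S|}$ in absolute value.

Fix $j$. Consider the moment just after the last round in which $j$ is ahead, or the end of Phase 1 if there is no such round. If $n$ rounds are left at that moment, the remaining budget is at least $n(\rho-\nu)+G(n)$. This follows from the definition of "ahead" in the first case and from the choice of $\nu$ in the second. By (7), the rounds that are left consume no more than this. So no budget is exceeded.

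**Little is left over.** Fix $j\in J$, and consider the last round of Phase 2 in which $j$ is not ahead, with $n$ rounds left including it. The remaining budget is less than $n\rho+G(n)+1$. By (7), the later rounds consume at least $(n-1)(\rho+\vartheta)-G(n)$. So the final leftover is at most
$$2G(n)-\vartheta n+O(1)=O(KL/\vartheta).$$
If $j$ is ahead throughout Phase 2, the same calculation gives leftover at most $\rho t_0+O(KL/\vartheta)$. In both cases it is $O(KL/\theta^2)$.

**Rewards.** By stability, the true LP value is affine in the right-hand side near $\rho\mathbf 1$. Its gradient $\lambda\ge0$ depends only on the instance and vanishes outside $J$. Concavity gives $\rho\|\lambda\|_1\le v^*$. For every distribution $X$ on $I$,
$$r(X)=v^*+\sum_j\lambda_j\,(c_j(X)-\rho). \tag{8}$$
This holds because both sides are affine in $X$ and agree on the basic solutions for right-hand sides near $\rho\mathbf 1$, which form a relatively open set.

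In Phase 2, $c_j(Z_t)\ge\rho-\nu$ for $j\in J$. By (8), $r(Z_t)\ge(1-\nu/\rho)v^*$. This is the per-round guarantee.

For the regret, let $W=\sum_t\sum_j\lambda_j(c_{j,t}-c_j(Z_t))$ in the real run, so that $\mathbb E[W]=0$. Sum (8) over Phase 2, lose at most $1+\|\lambda\|_1$ in each round of Phase 1, and use the bound on leftovers. With probability at least $1-\delta$,
$$\sum_tr(Z_t)+W\ \ge\ Tv^*+\sum_j\lambda_j\Big(\sum_tc_{j,t}-\rho T\Big)-t_0(1+\|\lambda\|_1)\ \ge\ Tv^*-O\Big(\frac{KL}{\rho\theta^2}\Big).$$
The left side is always at least $-T/\rho$, and its expectation is $\mathbb E[\mathrm{REW}]$. Since $\delta\le1/T$ and $\mathrm{OPT}\le Tv^*$, the regret bound follows. ∎

## 6 Extension to structured problems

Our upper bounds fit the confidence-sum framework of [14]. Here we need only $\delta\le1/(dT)$, so $K$ may be very large. Suppose that before each round we can compute estimates of all mean rewards and consumptions, together with radii $\mathrm{Rad}_t(a)\in[0,1]$. Suppose that with probability at least $1-\delta/2$ the radii bound the estimation errors throughout, and that
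$$\sum_{t\in S}\mathrm{Rad}_t(a_t)\le\sqrt{\beta|S|}\qquad\text{for every run and every }S\subseteq[T].$$

**Corollary 6.1.** *With these confidence bounds, clipped to $[0,1]$, Proposition 3.3 and Theorems 3.1(a) and 3.2(a) hold with absolute constants and with*
$$\kappa=\frac{\beta+L}{v^2T},\qquad\eta=\frac{\sqrt{(\beta+L)T}}{B}.$$

*Proof.* Replace the right-hand sides of (2), and the corresponding factor in the definition of a wide round, by $2\,\mathrm{Rad}_t(a)$. Only two steps change.

In Lemma 3.4, a $w$-wide round has $\mathrm{Rad}_t(Z_t)\ge wv/8$. Let $S$ be the set of rounds satisfying this inequality. Whether $t\in S$ is determined before $a_t$ is drawn, so (3) gives $|S|\,wv/8\le2\sqrt{\beta|S|}+10L$. Hence $|S|=O(\kappa T/w^2)$.

In Section 3.4, we now have $D-D^-\le2\sqrt{\beta T}\le2\eta B$, and still $L/\eta\le\eta B$. ∎

## 7 Discussion: significance and novelty

Budget constraints are usually viewed as an obstacle to learning. For simple regret they also help. They place the fair share below the best arm, and the difference can be used to compensate users for exploration. The headroom sets the price of this compensation. The resulting rate $K/(\gamma\epsilon)$, and the abrupt drop to $K/\gamma^2$, have no counterpart in unconstrained bandits.

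The results also separate the two terms of the worst-case regret bound. Uncertainty about consumption, $\eta$, only adds to the bill, and can be spread over users at will even without headroom. Uncertainty about rewards, $\kappa$, falls on particular users, and moving it to others costs a factor of up to $1/\gamma$.

Some gaps remain. The upper and lower bounds differ by a factor $\log(e/v)$ in the constant $C$, and the lower bounds assume that $\gamma$ and $\epsilon$ are below a small constant. When $B\ll\mathrm{OPT}$, our optimal algorithm takes $\gamma$ as an input, and we do not know whether this is necessary. Finally, Theorem 5.1 uses a separate algorithm, for which we prove no worst-case guarantee.
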